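\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\x}{\bar{x}}
\newcommand{\ki}{\mathcal{K}_\infty}
\newcommand{\kl}{\mathcal{KL}}
\newcommand{\gV}{\nabla V}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\normi}[1]{\lVert #1\rVert_\infty}

\title{A short proof of input to state stability\\ of perturbed gradient flows with proper loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider a loss function with locally Lipschitz gradient on an open subset of
Euclidean space, and assume that both the excess loss and the norm of the
gradient are positive definite and proper. Sontag proved that its gradient flow
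is input to state stable with respect to errors that enter through a bounded,
locally Lipschitz matrix. The usual proof rests on an invariant sublevel set
and on comparison with an auxiliary scalar differential equation. This note
gives a self-contained proof that needs neither. One only looks at the last
time at which the gradient was below a suitable threshold. This yields a single
estimate that covers global existence, overshoot, and asymptotic behavior. The
same idea shortens the proof of the companion theorem on steepest descent.
\end{abstract}

\section{Introduction}

Let $V$ be a loss function on an open set $\X\subseteq\R^n$, with minimizer
$\x$. If one follows its negative gradient at a rate $\eta>0$, and the gradient
is known only up to an error, the resulting motion obeys
\begin{equation}\label{eq:gradient}
\dot x(t)\;=\;-\eta\,\gV(x(t))^T+B(x(t))u(t).
\end{equation}
Here $u$ is the error, $\gV$ and $B$ are locally Lipschitz, and $B$ is bounded.
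The main theorem of Sontag's paper~\cite[Theorem~2]{S22} says that this system
is input to state stable (ISS) whenever $V-V(\x)$ and $\abs{\gV}$ vanish only at
$\x$ and have compact sublevel sets. We prove that theorem again, under the same
hypotheses and with the same conclusion.

The starting point is the same as in~\cite{S22}. Put $W=V-V(\x)$ and
$G=\frac{\eta}{2}\abs{\gV}^2$. Young's inequality gives $\dot W\le d-G$ along
solutions, where $d$ is a constant multiple of $\normi{u}^2$. The work lies in
passing from this inequality to an ISS estimate. The established
way~\cite{S89,S22,CJS} is to turn it into a differential inequality for $W$
alone, to show that a sublevel set depending on the input is forward invariant,
and to treat separately the times before and after the solution enters that
set. The times before entry are handled by a comparison principle, which
constructs a decay bound out of the solutions of a scalar differential equation.

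We replace these steps by one observation. Fix $t$, and consider the threshold
\[
d+\frac{W(x(0))+G(x(0))}{1+t}\,.
\]
It is chosen so that $G$ cannot exceed it during the whole of $[0,t]$. After the
last time at which $G$ is at or below it, the loss can only go down. Hence the
loss at time $t$ is at most the loss at a point where $G$ does not exceed the
threshold. Up to a change in the way the size of a state is measured, this is
already the ISS estimate.

The complete proof consists of Lemma~\ref{lem:compare},
Theorem~\ref{thm:lyap}, and the one-line computation in
Theorem~\ref{thm:main}. Apart from elementary real analysis, it uses only local
existence and continuation of solutions. Theorem~\ref{thm:lyap} is stated for
general systems, since this costs nothing, and it contains the sufficiency half
of the Lyapunov characterization of ISS in~\cite[Theorem~1]{S22}. The converse
half plays no role for gradient flows and is not treated here.

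In Section~\ref{sec:dt} we apply the same idea to steepest descent with line
search, for the same class of losses. This recovers~\cite[Theorem~4]{S22}
without any discrete-time Lyapunov theory.

\section{Size functions on open subsets}

Throughout, $\X\subseteq\R^n$ is open, $\x\in\X$, and $\abs{\cdot}$ is the
Euclidean norm. Gradients are row vectors. The definitions are those
of~\cite{S22}.

\begin{definition}
A \emph{size function} is a continuous function $\omega:\X\to[0,\infty)$ that
vanishes exactly at $\x$ and whose sublevel sets $\{\omega\le r\}$, $r\ge0$, are
compact.
\end{definition}

The class $\ki$ consists of the continuous, strictly increasing, unbounded
functions $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. We need the fact
that size functions bound one another through this class. It
is~\cite[Proposition~2.6]{S22}, and the proof below is a shortened form of the
one given there.

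\begin{lemma}\label{lem:compare}
Given size functions $\omega_1,\dots,\omega_k$, there is an $\alpha\in\ki$ such
that $\omega_i\le\alpha\circ\omega_j$ for all $i,j$.
\end{lemma}

\begin{proof}
It suffices to treat one pair $(i,j)$ and then add up the resulting functions.
Let $M(r):=\max\{\omega_i(x)\mid\omega_j(x)\le r\}$. Then $M$ is finite and
nondecreasing, $M(0)=0$, and $\omega_i\le M\circ\omega_j$. For each
$\varepsilon>0$, the nested compact sets
$\{\omega_j\le r,\ \omega_i\ge\varepsilon\}$, $r>0$, have empty intersection, so
one of them is empty. Thus $M(r)\to0$ as $r\to0$. The function
\[
\alpha(r):=r+\int_1^2M(rs)\,ds
\]
is strictly increasing and lies between $r+M(r)$ and $r+M(2r)$. So it majorizes
$M$, is unbounded, and is continuous at $0$ with $\alpha(0)=0$. For $r>0$ it
equals $r+\frac1r\int_r^{2r}M(s)\,ds$, which is continuous.
\end{proof}

\section{Systems with inputs}

Fix an arbitrary size function $\omega$. Consider a system $\dot x=f(x,u)$,
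with $f:\X\times\R^m\to\R^n$ locally Lipschitz and $f(\x,0)=0$. An input is a
measurable function $u:[0,\infty)\to\R^m$ with finite essential supremum norm
$\normi{u}$. Each input and each initial state $x^0\in\X$ determine a locally
absolutely continuous solution $x(\cdot)$ on a maximal interval $[0,t_{\max})$.
If this solution stays in a compact subset of $\X$, then $t_{\max}=\infty$;
see~\cite[Appendix~C]{MCT}.

\subsection{Input to state stability}

A function $\beta(r,t)\ge0$ of $r,t\ge0$ is of class $\kl$ if it is continuous
and strictly increasing in $r$, vanishes at $r=0$, and decreases to zero as
$t\to\infty$.

\begin{definition}
The system is \emph{ISS} if there are $\beta\in\kl$ and $\gamma\in\ki$ such
that every solution has $t_{\max}=\infty$ and satisfies
\begin{equation}\label{eq:ISS}
\omega(x(t))\;\le\;\beta(\omega(x^0),t)+\gamma(\normi{u})
\qquad\text{for all }t\ge0.
\end{equation}
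\end{definition}

\subsection{From dissipation to ISS}

\begin{theorem}\label{thm:lyap}
Let $W$ and $G$ be size functions, with $W$ continuously differentiable, and let
$\sigma\in\ki$. If
\begin{equation}\label{eq:diss}
\nabla W(x)f(x,u)\;\le\;\sigma(\abs{u})-G(x)
\qquad\text{for all }(x,u)\in\X\times\R^m,
\end{equation}
then the system is ISS.
\end{theorem}

\begin{proof}
Take a solution and a time $t\in[0,t_{\max})$, and put
\[
d:=\sigma(\normi{u}),\qquad
\varepsilon:=\frac{W(x^0)+G(x^0)}{1+t}\,.
\]
By~\eqref{eq:diss}, $\frac{d}{ds}W(x(s))\le d-G(x(s))$ for almost all $s$.

If $G(x(s))>d+\varepsilon$ for all $s\in[0,t]$, then $G(x^0)>\varepsilon$ and,
by integration, $W(x^0)\ge t\varepsilon$. The sum of these two inequalities
contradicts the definition of $\varepsilon$. So, by continuity, there is a last
time $\tau\in[0,t]$ with $G(x(\tau))\le d+\varepsilon$. Between $\tau$ and $t$
the function $W(x(s))$ does not increase. Thus
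\begin{equation}\label{eq:tau}
W(x(t))\le W(x(\tau))\qquad\text{and}\qquad G(x(\tau))\le d+\varepsilon .
\end{equation}
Let $\alpha$ be given by Lemma~\ref{lem:compare} for $\omega,W,G$, and let
$\rho:=\alpha\circ\alpha$. Then
\begin{equation}\label{eq:chain}
\begin{aligned}
\omega(x(t))&\le\alpha\bigl(W(x(t))\bigr)\le\alpha\bigl(W(x(\tau))\bigr)
\le\rho\bigl(G(x(\tau))\bigr)\\
&\le\rho\Bigl(\sigma(\normi{u})+\frac{2\alpha(\omega(x^0))}{1+t}\Bigr).
\end{aligned}
\end{equation}
The last expression is bounded in $t$, so the solution stays in a compact set
and $t_{\max}=\infty$. Since $\rho(a+c)\le\rho(2a)+\rho(2c)$, the
estimate~\eqref{eq:ISS} holds with $\beta(r,t):=\rho\bigl(4\alpha(r)/(1+t)\bigr)$
and $\gamma(r):=\rho(2\sigma(r))$.
\end{proof}

An ISS-Lyapunov function in the sense of~\cite[Definition~3.4]{S22} is, up to an
additive constant, a function $W$ as in Theorem~\ref{thm:lyap} for which $G$ is
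a $\ki$ function of $\omega$. Any such $G$ is a size function.

\section{Application to gradient systems}

\subsection{Proper loss functions}

\begin{definition}
A \emph{proper loss function} is a continuously differentiable $V:\X\to\R$ such
that $\gV$ is locally Lipschitz and both $V-V(\x)$ and $\abs{\gV}$ are size
functions.
\end{definition}

From here on $W:=V-V(\x)$, and $b>0$ denotes an upper bound for the operator
norms of the matrices $B(x)$, $x\in\X$.

\subsection{Gradient flow is ISS}

\begin{theorem}[{\cite[Theorem~2]{S22}}]\label{thm:main}
Let $V$ be a proper loss function, let $\eta>0$, and let
$B:\X\to\R^{n\times m}$ be bounded and locally Lipschitz. Then
system~\eqref{eq:gradient} is ISS.
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz and Young inequalities,
\[
\gV\,(-\eta\gV^T+Bu)\;\le\;-\eta\abs{\gV}^2+b\abs{\gV}\abs{u}
\;\le\;\frac{b^2}{2\eta}\abs{u}^2-\frac{\eta}{2}\abs{\gV}^2 .
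\]
This is~\eqref{eq:diss} with $G=\frac{\eta}{2}\abs{\gV}^2$ and
$\sigma(r)=b^2r^2/(2\eta)$.
\end{proof}

\begin{remark}
The argument loses nothing in the asymptotic bound on the loss. As $t\to\infty$
in~\eqref{eq:tau}, the points $x(\tau)$ stay in a compact set, and their cluster
points satisfy $G\le d$. Hence, if $\normi{u}\le\mu$,
\[
\limsup_{t\to\infty}V(x(t))\;\le\;\max\{V(z)\mid\eta\abs{\gV(z)}\le b\mu\}.
\]
For $B=I$ and $b=1$ this bound is attained, since each $z$ is an equilibrium
under the constant input $\eta\gV(z)^T$.

The decay rate in~\eqref{eq:chain}, on the other hand, need not be optimal. If
$G\ge cW$ for some $c>0$, then $e^{ct}(W(x(t))-d/c)$ is nonincreasing, which
gives the exponential rate noted in~\cite{S22} for that case.
\end{remark}

\section{ISS and steepest descent}\label{sec:dt}

In this section $V$ is a proper loss function, and $B$ need only be bounded.
Being locally Lipschitz, $\gV$ has a least Lipschitz constant $\ell(r)$ on the
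compact set $\{W\le r\}$, and $\ell$ is nondecreasing. We use the larger
constant $L(r):=1+\int_r^{r+1}\ell(s)\,ds$, which is positive, continuous, and
nondecreasing in $r$.

\subsection{Line search with an inexact gradient}

Given $x\in\X$ and an error $q\in\R^n$, write $p:=\gV(x)^T$ and $v:=p+q$. One
step $F(x,q)$ of steepest descent is defined as in~\cite{S22}. If $v=0$, then
$F(x,q):=x$. Otherwise, let $\lambda^*$ be the largest $\lambda\ge0$ for which
the segment from $x$ to $x-\lambda v$ lies in the compact set $\{W\le W(x)\}$.
Then $F(x,q):=x-\bar\lambda v$, where $\bar\lambda$ is the smallest minimizer of
$W(x-\lambda v)$ on $[0,\lambda^*]$. In both cases $W(F(x,q))\le W(x)$.

The next lemma is the usual descent estimate. Similar computations appear
in~\cite[Section~5]{S22} and in the proof of~\cite[Theorem~4.1]{CJSB}.

\begin{lemma}\label{lem:step}
For all $x\in\X$ and $q\in\R^n$,
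\[
\abs{\gV(x)}^2\;\le\;\abs{q}^2+2L(W(x))\,\bigl[W(x)-W(F(x,q))\bigr].
\]
\end{lemma}

\begin{proof}
The bracket is nonnegative, so we may assume that $\abs{q}<\abs{p}$. Then
$2p^Tv-\abs{v}^2=\abs{p}^2-\abs{q}^2>0$. In particular $p^Tv>0$, so $v\ne0$ and
$\lambda^*>0$. Write $L=L(W(x))$. On $[0,\lambda^*]$, the derivative of
$W(x-\lambda v)$ with respect to $\lambda$ is at most $-p^Tv+L\lambda\abs{v}^2$.
Therefore, for $0<\lambda\le\min\{\lambda^*,1/L\}$,
\[
W(x-\lambda v)-W(x)\;\le\;-\lambda p^Tv+\frac{L\lambda^2}{2}\abs{v}^2
\;\le\;-\frac{\lambda}{2}\bigl(\abs{p}^2-\abs{q}^2\bigr)\;<\;0 .
\]
This cannot hold at $\lambda=\lambda^*$, because $\{W<W(x)\}$ is open and
$\lambda^*$ is maximal. Hence $\lambda^*>1/L$, so that
$W(F(x,q))\le W(x-v/L)$. The display with $\lambda=1/L$ now gives the claim.
\end{proof}

\subsection{Steepest descent is ISS}

Consider the iteration
\begin{equation}\label{eq:dt}
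x_{t+1}=F(x_t,B(x_t)u_t),\qquad x_0=x^0 .
\end{equation}
It is called ISS if an estimate~\eqref{eq:ISS} holds at the times
$t=0,1,2,\dots$, for all initial states and all bounded input sequences, with
$\normi{u}=\sup_t\abs{u_t}$. The loss $V$ is an \emph{ISS-Lyapunov function}
for~\eqref{eq:dt} if there are a $\chi\in\ki$ and a continuous function
$\kappa$, with $\kappa(0)=0$ and $\kappa(r)>0$ for $r>0$, such that
\[
\omega(x)\ge\chi(\abs{u})\quad\Longrightarrow\quad
W(x)-W(F(x,B(x)u))\ge\kappa(W(x)).
\]

\begin{theorem}[{\cite[Theorem~4]{S22}}]\label{thm:dt}
If $V$ is a proper loss function and $B$ is bounded, then~\eqref{eq:dt} is ISS
and has $V$ as an ISS-Lyapunov function.
\end{theorem}

\begin{proof}
Let $\alpha$ be given by Lemma~\ref{lem:compare} for the four size functions
$\omega$, $W$, $G:=\abs{\gV}^2$, and $H:=2L(W)\,W$. Put
$\rho:=\alpha\circ\alpha$ and $d:=b^2\normi{u}^2$. Since $W(x_s)$ is
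nonincreasing in $s$, Lemma~\ref{lem:step} gives
\[
G(x_s)\;\le\;d+2L(W(x^0))\,\bigl[W(x_s)-W(x_{s+1})\bigr].
\]
Averaging over $s=0,\dots,t$, we find a $\tau\le t$ with
$G(x_\tau)\le d+H(x^0)/(1+t)$. Also $W(x_t)\le W(x_\tau)$. As
in~\eqref{eq:chain}, it follows that
\[
\omega(x_t)\;\le\;\rho(G(x_\tau))
\;\le\;\rho\Bigl(\frac{2\alpha(\omega(x^0))}{1+t}\Bigr)
+\rho\bigl(2b^2\normi{u}^2\bigr),
\]
which is an ISS estimate.

For the second assertion, take $\chi(r):=\alpha(2b^2r^2)$. If
$\omega(x)\ge\chi(\abs{u})$, then $G(x)\ge2b^2\abs{u}^2$, because
$\omega\le\alpha\circ G$. By Lemma~\ref{lem:step}, the step then lowers $W$ by
at least $G(x)/(4L(W(x)))$. So we may take
$\kappa(r):=\alpha^{-1}(r)/(4L(r))$.
\end{proof}

\begin{remark}
We did not use continuity of $F$, which is assumed in the discrete-time Lyapunov
theorem~\cite[Theorem~3]{S22} and which can fail for a line search. For
$V(x)=x^2/2$ on $\R$, one has $F(1,q)=0$ when $q>-1$, and $F(1,q)=1$ when
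$q\le-1$.
\end{remark}

\section{Discussion}

The three theorems above are known, and the contribution of this note is their
proof. The proof of Theorem~\ref{thm:main} in~\cite{S22} sketches the passage
from dissipation to ISS along the lines of~\cite{S89}. Cui, Jiang, and
Sontag~\cite[Theorems~3.1 and~4.1]{CJS} follow the same route. They take the
invariance of a sublevel set from~\cite{S89} and the $\kl$ bound from the
comparison lemma of Lin, Sontag, and Wang~\cite[Lemma~4.4]{LSW}. That lemma
needs a proof of its own: the scalar equation involved has a merely continuous
right-hand side, and its solutions may reach zero in finite time. The
survey~\cite{S25} also obtains the result from the classical Lyapunov theorem.
Here the invariance argument, the division into cases, and the comparison lemma
are all replaced by the paragraph that leads to~\eqref{eq:tau}.

In discrete time, \cite{S22} rescales the Lyapunov function by means of two
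lemmas of Jiang and Wang, builds an invariant set, and compares with a scalar
recursion. An invariant set and a comparison lemma are also used in~\cite{CJSB}
for prescribed step sizes. For the line search, one telescoping sum suffices.

Several of our ingredients are borrowed. The dissipation inequality and the
function $M$ in Lemma~\ref{lem:compare} come from~\cite{S22}, and smoothing a
monotone function by averaging is standard. Summing the decrease of the loss to
find an iterate with small gradient is classical in
optimization~\cite[Section~1.2.3]{N}. In ISS theory, the closest argument that
we know is that of Mironchenko and Wirth~\cite[Proposition~8]{MW}. They
integrate a dissipation inequality to find, within a uniform time, an instant at
which the state is small. They then reach ISS through a superposition theorem,
which requires local stability and bounded reachability sets as further
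ingredients. See also~\cite{JMPW}, where last visit times serve to prove local
stability. Those papers deal with infinite-dimensional systems and noncoercive
Lyapunov functions, which our argument does not cover. What we add, in the
coercive case, is the use of the last time below a threshold that contains both
$W(x^0)$ and $G(x^0)$. Such a time exists for every $t\ge0$, so that stability
and attraction need not be proved separately and then combined.

Finally, properness of $\abs{\gV}$ is a real restriction. As was pointed out
in~\cite{CJS}, it can fail for the continuous-time linear quadratic regulator
problem that motivated~\cite{S22}. Theorems~\ref{thm:main} and~\ref{thm:dt}
therefore do not apply to that problem in general. Results for it under small
disturbances are given in~\cite{CJS,CJSB}.

\end{document}
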